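# On the Limits of Attribute-Blind Learning under Maximal Local Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric MCDP(ε) of Jin, Li and Feng (2024) records the largest gap between two groups' score CDFs that persists over a window of length $2\epsilon$. Their training method controls it through the stricter MCDP(0). We determine how much a learner can gain by targeting MCDP(ε) directly. The setting is distribution-free learning with squared loss, against norm-bounded linear scores in dimension $d$, without the sensitive attribute at prediction time.

Let the benchmark satisfy $\mathrm{MCDP}(\epsilon)\le\alpha$, let the learner be audited at radius $\epsilon'$ with $0<\epsilon\le\epsilon'\le1/8$, and put $m=\lfloor\epsilon'/\epsilon\rfloor$.

1. At arbitrarily small excess risk, the infimum of the disparities reachable with a sample size independent of $d$ is exactly $\alpha+(1-\alpha)/(m+1)$. For $\alpha=0$ and $\epsilon'=\epsilon$ this is $1/2$, even if the Bayes score has MCDP(ε) equal to zero. There is no such gap for MCDP(0).
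2. For $\alpha\le1/2$, small $\delta$ and large $d$, reaching disparity $\alpha+\delta$ at a correspondingly small excess risk takes $\Theta(d/(m\delta)^2)$ samples.
3. For $\alpha=0$, $\epsilon'=\epsilon$ and $\epsilon,\delta\le1/10$, a dimension-free learner pays excess risk $\Theta(\min\{1,\epsilon^2/\delta^2\})$ for disparity $\delta$. A constrained form of the sigmoid objective of Jin et al., with noise added at prediction time, attains this order.

## 1. Introduction

A risk score is often trained before anyone knows which threshold will turn it into decisions. Demographic parity is then measured by comparing the score distributions of the groups. ABCC integrates the gap between their CDFs (Han et al., 2023), and the Kolmogorov–Smirnov distance takes its maximum (Agarwal et al., 2019). The first can overlook a large local gap, while the second reacts to arbitrarily narrow spikes. Jin et al. (2024) therefore introduced MCDP(ε), which counts a gap only if it lasts across a whole window.

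Their algorithm, DiffMCDP, penalizes a smoothed MCDP(0), and so makes no use of the freedom that the window allows. They leave better ways of controlling local disparity to future work. The natural goal is to match the accuracy of the best model with $\mathrm{MCDP}(\epsilon)\le\alpha$ while nearly meeting the same constraint. For norm-bounded models one would hope to do so with a sample size independent of the dimension, as in unconstrained learning.

The following toy example shows the obstacle.

| Score | 0.35 | 0.499 | 0.501 | 0.65 |
|---|---|---|---|---|
| Mass of group 0 | 1/2 | 0 | 1/2 | 0 |
| Mass of group 1 | 0 | 1/2 | 0 | 1/2 |
| CDF gap from this score to the next | 1/2 | 0 | 1/2 | 0 |

Every window of length $0.2$ contains a zero of the gap, so $\mathrm{MCDP}(0.1)=0$. If the two middle scores are merged at $0.5$, the metric becomes $1/2$. Thus the metric that ignores narrow *spikes* can be decided by a narrow *dip*. Reproducing the dip requires telling the groups apart inside the middle cluster, and a norm bound gives no help with that task.

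We show that no learner can avoid this obstacle, and we find its exact size. For linear benchmarks, squared loss and attribute-blind prediction, our contributions are as follows.

- **An exact threshold.** We find the infimum of the disparities that accurate dimension-free learners can guarantee, for all $\alpha\in[0,1)$ and $0<\epsilon\le\epsilon'\le1/8$. The lower bound allows arbitrary randomized predictors (Theorem 3.1).
- **A tight sample complexity below the threshold.** For $\alpha\le1/2$, small errors and high dimension, widening the audit window $m$ times saves a factor of order $m^2$, and no more (Theorem 3.2).
- **A limit on improving DiffMCDP.** For $\alpha=0$ and $\epsilon'=\epsilon$, its smoothed MCDP(0) objective, used as a constraint and combined with prediction noise, has the best dimension-free worst-case trade-off up to a constant, for $\epsilon,\delta\le1/10$ (Theorem 3.3).

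These results concern sample size. We make no claims about running time.

## 2. Preliminaries

### 2.1 Maximal Local Disparity and the Learning Task

Features $x$ lie in the unit ball of $\mathbb R^d$ and labels $y$ lie in $\{0,1\}$. Group $s\in\{0,1\}$ has law $P_s$. A *score* $g$ maps $x$, and possibly an independent random seed, to $[0,1]$. It does not see $s$. Write

$$R(g)=\tfrac12\sum_s\mathbb E_s(g-y)^2,\qquad F_{g,s}(t)=P_s(g\le t),\qquad D_g=F_{g,0}-F_{g,1},$$

where probabilities include the seed. The *gap* $D_g$ vanishes outside $[0,1)$ and has total variation at most 2. Define

$$M_\epsilon(D)=\sup_{u\in\mathbb R}\ \inf_{|t-u|\le\epsilon}|D(t)|,\qquad \mathrm{MCDP}(g;\epsilon)=M_\epsilon(D_g).$$

This quantity is nonincreasing in $\epsilon$, and

$$|M_\epsilon(D)-M_\epsilon(D')|\le\|D-D'\|_\infty. \tag{1}$$

The benchmark class and the benchmark risk are

$$\mathcal L_d=\{x\mapsto\tfrac12+\langle w,x\rangle:\|w\|_2\le\tfrac12\},\qquad 
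\mathrm{OPT}=\inf\{R(f):f\in\mathcal L_d,\ \mathrm{MCDP}(f;\epsilon)\le\alpha\}.$$

A learner receives $n$ independent examples from each group and outputs any score $g$. Let $n_d(\delta,\gamma)$ be the least $n$ for which some learner achieves

$$\mathrm{MCDP}(g;\epsilon')\le\alpha+\delta\qquad\text{and}\qquad R(g)\le\mathrm{OPT}+\gamma \tag{2}$$

with probability at least $3/4$, for every $(P_0,P_1)$. Unless stated otherwise, $\alpha\in[0,1)$, $\delta,\gamma\in(0,1]$ and $0<\epsilon\le\epsilon'\le1/8$. We set

$$m=\lfloor\epsilon'/\epsilon\rfloor,\qquad \Gamma=(m+1)\epsilon-\epsilon'\in(0,\epsilon],\qquad \delta^*=\frac{1-\alpha}{m+1}.$$

Hats denote empirical quantities. The letters $c,C$ denote positive universal constants that may change between occurrences.

Jin et al. truncate windows to $[0,1]$. Their value lies between ours and MCDP(0), and equals ours for strictly positive scores. Our hard benchmarks are strictly positive, and the algorithms of Section 3 either output positive scores or control MCDP(0). Theorems 3.1–3.3 therefore hold under both conventions.

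### 2.2 Discussions about Previous Guarantees

**Guarantees for a fixed score.** Jin et al. (2024, Appendix B) show that the empirical metric of a fixed classifier converges to its population value. This justifies auditing on held-out data, but does not show that a good score can be found.

**Uniform guarantees.** Agarwal et al. (2019) control CDF errors through the complexity of the thresholded class, which gives order $\sqrt{d/n}$ for $\mathcal L_d$. By (1), this approach yields $n_d=O(d/\delta^2+1/\gamma^2)$ for every window.

**Summary.** These guarantees do not say whether the factor $d$ is necessary, how it interacts with the window, or what is achievable when $n\ll d$.

## 3. The Limits of Learning

All proofs are in Appendix A.

### 3.1 The Disparity Threshold

The upper bounds in the first two theorems come from one procedure, which returns a deterministic member of $\mathcal L_d$.

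> **Algorithm 1: Constrained fitting with shrinkage**
>
> 1. Among $f\in\mathcal L_d$ with $M_\epsilon(\hat D_f)\le\alpha+3/\sqrt n$, choose $\hat f$ minimizing $\hat R$ to within $1/\sqrt n$.
> 2. Output $g=\frac12+(1-\frac\gamma2)(\hat f-\frac12)$.

**Theorem 3.1 (Exact threshold).**

① If $\delta>\delta^*$, then for every $d$ and $\gamma$,
$$n_d(\delta,\gamma)\le C\big(\gamma\,\epsilon'(\delta-\delta^*)\big)^{-2}.$$

② If $\delta=(1-\eta)\delta^*$ with $\eta\in(0,1)$, $\gamma\le\eta\delta^*\Gamma^2/32$ and $d\ge Cm/\eta^2$, then
$$n_d(\delta,\gamma)\ge c\,\eta^2d.$$
This holds even under the promise that the Bayes score $\mathbb E[y\mid x]$ belongs to $\mathcal L_d$, has continuous group CDFs, and satisfies $\mathrm{MCDP}(\epsilon)\le\alpha$.

**Remarks.** For $\alpha=0$ the threshold is a staircase $1/2,1/3,1/4,\dots$, which drops whenever $\epsilon'$ reaches a multiple of $\epsilon$. Part ② also shows that the consistency theorem of Jin et al. has no dimension-free uniform version over $\mathcal L_d$, since Algorithm 1 would otherwise beat the threshold.

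The constant comes from counting mass. A gap of height $\beta$ uses mass $\beta$ from each group, and each dip to height $\alpha$ uses a further $\beta-\alpha$. A window of radius $\epsilon'$ must contain $m$ dips, so $\beta+m(\beta-\alpha)\le1$.

### 3.2 Sample Complexity below the Threshold

**Theorem 3.2 (Tight rate).** Let $\alpha\le1/2$, $\delta\le\frac1{8(m+1)}$, $\gamma=\Gamma^2\delta/16$ and $d\ge Cm^2/\Gamma^4$. Then

$$c\,\frac{d}{m^2\delta^2}\le n_d(\delta,\gamma)\le C\,\frac{d}{m^2\delta^2}.$$

**Remarks.** The upper bound improves on Section 2.2 by a factor $m^2$, with no logarithmic loss. A linear score can overfit its CDF by order $\sqrt{d/n}$ at one threshold. However, the *sum* of its errors over well-separated thresholds is of that same order when $d$ is large (Lemma A.5). At least one of its $m$ empirical dips must therefore be accurate to order $\sqrt{d/n}/m$.

### 3.3 How Far the DiffMCDP Objective Can Be Improved

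A dimension-free learner can go below the threshold by giving up accuracy. We now find how much it must give up.

Let $\sigma_\tau(t)=1/(1+e^{-\tau t})$ and $\varphi_\tau=\sigma_\tau'$. The DiffMCDP penalty equals $\max_{t\in[0,1]}|(\hat D_f*\varphi_\tau)(t)|$.

> **Algorithm 2: Constrained DiffMCDP with prediction noise**
>
> 1. Among $f\in\mathcal L_d$ whose DiffMCDP penalty is at most $\alpha+\tau\epsilon+3/\sqrt n$, choose $\hat f$ minimizing $\hat R$ to within $1/\sqrt n$.
> 2. Output $\hat f(x)+\xi$ clipped to $[0,1]$, where the seed $\xi$ has CDF $\sigma_\tau$.

**Theorem 3.3 (Optimal trade-off).** Let $\alpha=0$, $\epsilon'=\epsilon$ and $\epsilon,\delta\in(0,1/10]$. Put $\psi=\min\{1,\epsilon^2/\delta^2\}$.

① For $\tau=\delta/(2\epsilon)$, $n\ge C(\delta^{-2}+\epsilon^{-4})$ and every $d$, Algorithm 2 satisfies, with probability at least $3/4$,
$$\mathrm{MCDP}(g;0)\le\delta\qquad\text{and}\qquad R(g)\le\mathrm{OPT}+14\psi.$$

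② If $\gamma\le c\psi$ and $d\ge C\delta^{-3}$, then $n_d(\delta,\gamma)\ge c\,\delta^2d$. This holds under the same promise as Theorem 3.1②.

**Remarks.** The algorithm controls MCDP(0), whereas the lower bound asks only for control of MCDP(ε). Targeting the windowed metric therefore improves the worst-case excess risk of a dimension-free learner by at most a constant factor. At $\delta=\epsilon$ the unavoidable excess risk is a universal constant, although the Bayes score itself meets the constraint.

## 4. In-Depth Analysis

The lower bounds use a positive window, a blind predictor and sharp score distributions. Each of the three is needed.

**Proposition 4.1.** Let $\epsilon'=\epsilon$. In each case below, (2) can be met in every dimension with probability at least $3/4$.

① If $\epsilon=0$, then $O(\gamma^{-1}\delta^{-2}+\gamma^{-2})$ samples suffice.

② If the output may depend on $s$, then $O(\delta^{-2}+\gamma^{-2})$ samples suffice.

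③ If the benchmark is restricted to scores with $L$-Lipschitz gaps, then $O(L^2\delta^{-4}+\gamma^{-1}\delta^{-2}+\gamma^{-2})$ samples suffice. Conversely, under the hypotheses of Theorem 3.1② and $L\ge C/(\epsilon\eta)$, at least $c\eta^2\min\{d,L^2\}$ samples are needed.

**Remarks.** By ①, learning under the relaxed metric is harder than learning under the metric it relaxes. The relaxation admits new benchmark scores that the learner cannot imitate. By ③, the difficulty comes from sharp distributions, which are the ones the window was designed to tolerate.

## 5. Related Work

**Fairness Metrics and Algorithms.** The metric and the sigmoid objective are due to Jin et al. (2024), and inequality (4) below is a coarse relative of their bound on ABCC. Agarwal et al. (2019) study learning under Kolmogorov–Smirnov constraints. Charpentier et al. (2026) impose parity at prescribed thresholds by group-aware post-processing. MCDP(ε) differs in letting the score choose where the CDFs meet. The transport step in Proposition 4.1② follows Jiang et al. (2020) and Chzhen et al. (2020). The upper bounds in that proposition use standard techniques and are included for comparison.

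**Lower Bounds for Fair Learning.** Woodworth et al. (2017) prove computational hardness for non-discriminatory prediction. Fukuchi and Sakuma (2023) and Zeng et al. (2024) obtain minimax rates under demographic parity. Closest in spirit are Hou and Zhang (2024), whose minimax risk for blind binary classification contains a term for predicting the sensitive attribute. That blind fair models rely on proxies for the attribute was emphasized by Lipton et al. (2018). These works do not treat windowed constraints, and to our knowledge Theorems 3.1–3.3 are new. Our proofs use the hypercube method of Assouad (1983), the perceptron covering idea of Zhang (2002), and a theorem of Boedihardjo (2024).

## 6. Conclusions and Future Work

Against norm-bounded linear benchmarks, accurate blind learning under MCDP(ε) has an exact dimension-free threshold. In the regimes of Theorems 3.2 and 3.3, we have found up to constants what it costs to cross this threshold, in samples or in accuracy. The boundary case $\delta=\delta^*$, the optimal constant in Theorem 3.3, and the analogous trade-off for $\alpha>0$ remain open. Our bounds are worst-case, and we have not measured how often narrow dips occur in real data.

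## Appendix A. Proofs

### A.1 The Hard Distributions

Choose integers $\ell\ge1$ and $1\le k<d$ with $(\ell+1)\epsilon\le1/4$. Choose $\rho\in(0,1]$ and masses $\beta,b,q\ge0$ with

$$\beta+\ell b+2q=1,\qquad \beta-\rho b=\alpha.$$

Set

$$\kappa=\min\Big\{\frac{\Gamma}{6\ell},\frac1{6\sqrt k},\frac\rho3\Big\},\qquad t_j=\frac14+j\Big(2\epsilon-\frac\kappa2\Big),\quad 0\le j\le\ell+1.$$

For a sign vector $\nu\in\{\pm1\}^k$, draw an example from group $s$ as follows.

1. Draw a cluster $J$. Each *inner* cluster $1,\dots,\ell$ has probability $b$. The *end* clusters $0$ and $\ell+1$ have probabilities $(q+\beta,q)$ in group 0 and $(q,q+\beta)$ in group 1.
2. Draw $U$ uniformly from $[-\kappa/2,\kappa/2]$.
3. In an end cluster, set $v=0\in\mathbb R^k$. In an inner cluster, draw $I$ uniformly from $\{1,\dots,k\}$, draw $Z\in\{\pm1\}$ with
$$P_s(Z=z\mid I=i)=\tfrac12\big(1+(-1)^s\rho\,\nu_iz\big),$$
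and set $v=Ze_I$.
4. Set $x=\big(3(t_J+U-\frac12),\,v/2\big)$, padded with zeros. Draw $y$ with mean
$$f^*(x)=t_J+U+\kappa\langle\nu,v\rangle.$$

**Lemma A.1.** We have $\|x\|\le1$, $f^*\in\mathcal L_d$ and $\mathrm{MCDP}(f^*;\epsilon)\le\alpha$. The group CDFs of $f^*$ and their gap are $(1/\kappa)$-Lipschitz. Every score $g$ satisfies

$$\mathcal E(g):=R(g)-\mathrm{OPT}=\tfrac12\sum_s\mathbb E_s(g-f^*)^2.$$

*Proof.* Since $t_j\in[1/4,3/4]$ and $\kappa\le1/48$, we have $\|x\|^2\le(25/32)^2+1/4<1$. The weight vector of $f^*$ is $(1/3,2\kappa\nu)$, whose squared norm is at most $2/9<1/4$. Also $|f^*-t_J|\le3\kappa/2$. Hence $f^*\in[1/5,4/5]$, and different clusters have disjoint score ranges.

In inner cluster $j$, the event $f^*\le t_j$ is the event $\nu_IZ=-1$. Therefore

$$D_{f^*}(t_j)=\beta+b\Big(\frac{1-\rho}2-\frac{1+\rho}2\Big)=\alpha.$$

The gap vanishes for $t\le t_0-\kappa/2$ and for $t\ge t_{\ell+1}+\kappa/2$. Every closed window of length $2\epsilon$ contains such a point or an inner $t_j$. Thus $f^*$ is feasible.

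Each group's score law is a mixture of uniform laws of width $\kappa$, so its density lies in $[0,1/\kappa]$. This gives the Lipschitz bounds. Finally, $f^*$ is the regression function in both groups, which gives $\mathrm{OPT}=R(f^*)$ and the identity. ∎

**Lemma A.2 (The dips are hidden).** Let $\nu$ be uniform. Let $h$ be any score computed from the sample, independent randomness, and the parameters other than $\nu$. For inner $j$, put

$$H_j(t)=P_0(h\le t\mid J=j)-P_1(h\le t\mid J=j).$$

With probability at least $1/2$,

$$\max_j\|H_j\|_\infty\le\rho\zeta,\qquad\text{where}\quad \zeta=6\rho\sqrt{n/k}+8\sqrt{\ell/k}.$$

*Proof.* Let $S$ consist of the sample and the learner's randomness. The likelihood of each example involves at most one coordinate of $\nu$. The coordinates are therefore independent given $S$. Write $\bar\nu_i=\mathbb E[\nu_i\mid S]$.

We first bound $\mathbb E|\bar\nu_i|$. Flipping $\nu_i$ changes the law of an example only on the event that $J$ is inner and $I=i$, which has probability at most $1/k$. On this event the two laws of $Z$ have Hellinger affinity $\sqrt{1-\rho^2}\ge1-\rho^2$. Given $x$, the two label means lie in $[1/5,4/5]$ and differ by $2\kappa$. The label laws thus have affinity at least $1-5\kappa^2\ge1-\rho^2$.

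One example therefore has affinity at least $1-2\rho^2/k$, and the whole sample has affinity $A\ge1-4n\rho^2/k$. The total variation distance is at most $\sqrt{2(1-A)}\le3\rho\sqrt{n/k}$. Averaging over the other coordinates cannot increase it. Since $\mathbb E|\bar\nu_i|$ equals the total variation distance between the laws of $S$ given $\nu_i=1$ and given $\nu_i=-1$,

$$\mathbb E|\bar\nu_i|\le3\rho\sqrt{n/k}.$$

Next let $G_{jiz}$ be the CDF of $h$ given $(J,I,Z)=(j,i,z)$. Given $S$, it depends on neither $s$ nor $\nu$, and

$$H_j=\frac\rho k\sum_i\nu_i\,(G_{ji+}-G_{ji-}).$$

Put $A_{jz}=\sup_t\big|\sum_i(\nu_i-\bar\nu_i)G_{jiz}(t)\big|$. Then

$$\|H_j\|_\infty\le\frac\rho k\Big(\sum_i|\bar\nu_i|+A_{j+}+A_{j-}\Big).$$

Fix $S,j,z$, and draw variables $V_i$ with CDFs $G_{jiz}$, independently of $\nu$. We have

$$A_{jz}\le\mathbb E_V\sup_t\Big|\sum_i(\nu_i-\bar\nu_i)\mathbb I(V_i\le t)\Big|.$$

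For fixed $V$, these are partial sums, in order of increasing $V_i$, of independent centered variables with variance at most 1. Jensen's inequality and Doob's $L^2$ inequality give $\mathbb E[A_{jz}^2\mid S]\le4k$. Hence $\mathbb E\max_jA_{jz}\le2\sqrt{\ell k}$ for each $z$.

Together these bounds give $\mathbb E\max_j\|H_j\|_\infty\le\rho\zeta/2$. Markov's inequality finishes the proof. ∎

In each lower bound below, (2) fails on the event of Lemma A.2. By averaging, it then fails with probability at least $1/2$ for some fixed $\nu$. We take $k=d-1$ unless stated otherwise.

### A.2 The Concentration Event

We use the following known results.

- **Massart (1990).** An empirical CDF satisfies $\mathbb P(\|\hat F-F\|_\infty>u)\le2e^{-2nu^2}$.
- **Boedihardjo (2024, Theorem 1.1).** For any law on the unit ball of $\mathbb R^d$, the expected supremum, over unit directions, of the 1-Wasserstein distance between the projected law and its empirical version is at most $C/\sqrt n$. On the line, this distance is the $L^1$ distance between CDFs.
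- **Bartlett and Mendelson (2002).** Symmetrization and contraction give $\mathbb E\sup_{f\in\mathcal L_d}|R(f)-\hat R(f)|\le C/\sqrt n$.
- **VC bounds (Vershynin, 2018, Section 8.3).** A set class of VC dimension $V\ge1$ has expected uniform deviation at most $C\sqrt{V/n}$. By Sauer's lemma, $N\ge p$ affine inequalities in $p-1$ variables have at most $(eN/p)^p$ truth patterns.

Fix a feasible $f^\circ$ with $R(f^\circ)\le\mathrm{OPT}+1/\sqrt n$. By the first three results and Markov's inequality, with probability at least $0.85$,

$$\|\hat D_{f^\circ}-D_{f^\circ}\|_\infty\le\frac3{\sqrt n},\qquad
\sup_f|R(f)-\hat R(f)|\le\frac C{\sqrt n},\qquad
W:=\sup_f\sum_s\|F_{f,s}-\hat F_{f,s}\|_1\le\frac C{\sqrt n}. \tag{3}$$

All upper bounds are proved on this event. Whenever $f^\circ$ meets the empirical constraint of an algorithm, (3) gives $R(\hat f)\le\mathrm{OPT}+C/\sqrt n$.

For Algorithm 1, $f^\circ$ meets the constraint by (1). Shrinkage moves each score by at most $\gamma/4$, and the loss is 2-Lipschitz. The output therefore satisfies $R(g)\le\mathrm{OPT}+\gamma$ once $n\ge C/\gamma^2$. It also satisfies

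$$\mathrm{MCDP}(g;\epsilon')=M_{\epsilon''}(D_{\hat f}),\qquad \epsilon''=\frac{\epsilon'}{1-\gamma/2}.$$

### A.3 Proof of Theorem 3.1

**Lemma A.3 (Stability).** For any gaps $D,D'$ and any $\lambda>m\epsilon$,

$$M_\lambda(D)\le\frac{1+mM_\epsilon(D')}{m+1}+\frac{\|D-D'\|_1}{2(\lambda-m\epsilon)}.$$

*Proof.* Fix a window of length $2\lambda$, and let $B$ be the infimum of $|D|$ on it. Cut it into consecutive intervals $U_0,I_1,U_1,\dots,I_m,U_m$. Each $I_j$ has length $2\epsilon$, and each $U_j$ has length $a=2(\lambda-m\epsilon)/(m+1)$.

Given $\iota>0$, choose $p_j\in I_j$ with $|D'(p_j)|\le M_\epsilon(D')+\iota$. By averaging, choose $u_j$ in the interior of $U_j$ with

$$|D'(u_j)|\ge B-\frac1a\int_{U_j}|D-D'|.$$

The function $|D'|$ vanishes at both ends of the line and has variation at most 2. Following it through $u_0,p_1,u_1,\dots,p_m,u_m$ gives

$$1\ge\sum_{j=0}^m|D'(u_j)|-\sum_{j=1}^m|D'(p_j)|\ge(m+1)B-\frac{\|D-D'\|_1}a-m\big(M_\epsilon(D')+\iota\big).$$

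Rearrange and let $\iota\to0$. ∎

*Proof of ①.* We have $\epsilon''-m\epsilon\ge\gamma\epsilon'/2$. Apply Lemma A.3 to $D_{\hat f}$ and $\hat D_{\hat f}$ with $\lambda=\epsilon''$. This gives

$$\mathrm{MCDP}(g;\epsilon')\le\alpha+\delta^*+\frac3{\sqrt n}+\frac W{\gamma\epsilon'}.$$

By (3), the stated sample size suffices for both parts of (2). ∎

**Lemma A.4.** Take $\ell=m$, $q=0$, $b=(1-\alpha)/(m+\rho)$ and $\beta=\alpha+\rho b$. For uniform $\nu$ and any learner, with probability at least $1/2$,

$$\mathrm{MCDP}(g;\epsilon')\ge\alpha+\frac{\rho(1-\alpha)}{m+\rho}(1-\zeta)-\frac{8\,\mathcal E(g)}{\Gamma^2}.$$

*Proof.* The parameters are admissible because $(m+1)\epsilon\le2\epsilon'\le1/4$. Let $r=3\Gamma/4$. Define $h=g$ when $|g-t_J|<r$, and $h=t_J$ otherwise. Since $x$ determines $J$, Lemma A.2 applies to $h$.

If $h\ne g$, then $|g-f^*|\ge r-3\kappa/2\ge\Gamma/2$. By Markov's inequality,

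$$\|D_g-D_h\|_\infty\le\sum_sP_s(h\ne g)\le8\,\mathcal E(g)/\Gamma^2.$$

The interval $[t_0+r,\,t_{m+1}-r]$ has length $2\epsilon'+\Gamma/2-(m+1)\kappa/2\ge2\epsilon'$. For $t$ in this interval, all of cluster 0 has $h\le t$ and none of cluster $m+1$ does. Hence

$$D_h(t)=\beta+b\sum_jH_j(t).$$

Each $H_j$ vanishes outside $(t_j-r,t_j+r)$, and these intervals are disjoint. On the event of Lemma A.2 we therefore have $D_h(t)\ge\beta-b\rho\zeta$ throughout the interval. ∎

*Proof of ②.* Take $\rho=1$. If $k\ge1024m/\eta^2$ and $n\le\eta^2k/576$, then $\zeta\le\eta/2$. On the event of Lemma A.4, $\mathcal E(g)\le\gamma$ forces

$$\mathrm{MCDP}(g;\epsilon')\ge\alpha+(1-3\eta/4)\delta^*>\alpha+\delta.$$

Lemma A.1 verifies the promise. ∎

### A.4 Proof of Theorem 3.2

Cover $[0,1]$ by the cells $B_j=[(j-1)\epsilon,j\epsilon]$ for $1\le j\le K=\lceil1/\epsilon\rceil$.

**Lemma A.5 (Total overfitting).** The quantity $\Lambda=\sup_{f\in\mathcal L_d}\sum_j\sup_{B_j}|D_f-\hat D_f|$ satisfies

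$$\mathbb E\Lambda\le C\sqrt{\frac{d+\epsilon^{-2}\log(1/\epsilon)}n}.$$

*Proof.* Let $\mathcal H$ consist of the sets $\{x:f(x)\in\bigcup_j(a_j,b_j]\}$, where $f\in\mathcal L_d$ and $a_j\le b_j$ lie in $B_j$. For $E=F_{f,s}-\hat F_{f,s}$,

$$\sup_{B_j}|E|\le\frac1\epsilon\int_{B_j}|E|+\sup_{a\le b\text{ in }B_j}|E(b)-E(a)|.$$

Sum over $j$, and separate the positive increments from the negative ones. Each of the two sums is the deviation of one set in $\mathcal H$. Therefore

$$\Lambda\le\frac W\epsilon+2\sum_s\sup_{H\in\mathcal H}|P_s(H)-\hat P_s(H)|.$$

Since $\mathbb EW\le C/\sqrt n$, it suffices to show that $\mathcal H$ has VC dimension at most $C(d+\epsilon^{-2}\log(1/\epsilon))$.

Fix points $x_1,\dots,x_N$ and a vector $w$ with $\|w\|\le1/2$. Start from $w'=0$. While some $i$ has $|\langle w-w',x_i\rangle|>\epsilon/4$, add $\pm(\epsilon/4)x_i$ to $w'$, using the sign of that inner product. Each step decreases $\|w-w'\|^2$ by more than $\epsilon^2/16$. The process stops within $4/\epsilon^2$ steps. As $w$ varies, it therefore has at most $(2N+1)^{4/\epsilon^2}$ possible outputs.

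Fix an output $w'$. Each $f(x_i)$ is now confined to a known interval of length $\epsilon/2$, which meets at most two cells. Membership of $x_i$ is thus decided by at most four fixed comparisons of the form $f(x_i)>a_j$ or $f(x_i)>b_j$. These are affine inequalities in $(w,a_1,b_1,\dots,a_K,b_K)$.

With $p=d+2K+1$, shattering $N\ge p$ points consequently requires

$$2^N\le(2N+1)^{4/\epsilon^2}(4eN/p)^p.$$

For $N\ge C(p+\epsilon^{-2}\log(1/\epsilon))$, each factor on the right is at most $2^{N/3}$, which is a contradiction. ∎

*Upper bound.* A window of length $2\epsilon'$ contains $m$ consecutive subwindows of length $2\epsilon$. Since $\hat D_{\hat f}$ takes finitely many values, the $i$-th subwindow has a point $p_i$ with $|\hat D_{\hat f}(p_i)|\le\alpha+3/\sqrt n$. Each cell meets at most two subwindows, and both gaps vanish outside $[0,1]$. Hence

$$\sum_{i=1}^m|D_{\hat f}(p_i)-\hat D_{\hat f}(p_i)|\le2\Lambda.$$

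Taking the best $i$ in each window gives

$$\mathrm{MCDP}(g;\epsilon')\le M_{\epsilon'}(D_{\hat f})\le\alpha+\frac3{\sqrt n}+\frac{2\Lambda}m.$$

The assumption on $d$ implies $d\ge m^2$ and $d\ge\epsilon^{-2}\log(1/\epsilon)$. By Lemma A.5, outside a further event of probability $0.05$, the right side is at most $\alpha+(C/m)\sqrt{d/n}$. So $n\ge Cd/(m\delta)^2$ gives the required disparity. It also gives $n\ge C/\gamma^2$, because $d\ge m^2/\Gamma^4$.

*Lower bound.* Use Lemma A.4 with $\rho=8(m+1)\delta\le1$, so that $\rho(1-\alpha)/(m+\rho)\ge4\delta$. If $k\ge1024m$ and $n\le k/(576\rho^2)$, then $\zeta\le1/2$. On the event of that lemma, $\mathcal E(g)\le\gamma$ forces

$$\mathrm{MCDP}(g;\epsilon')\ge\alpha+2\delta-\delta/2>\alpha+\delta. \qquad∎$$

### A.5 Proof of Theorem 3.3

**Lemma A.6.** For every $\alpha$, $\epsilon\ge0$ and $\tau>0$, on the event (3), Algorithm 2 satisfies

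$$\mathrm{MCDP}(g;0)\le\alpha+\tau\epsilon+\frac3{\sqrt n}+\frac{\tau W}4,\qquad R(g)\le\mathrm{OPT}+\frac{\pi^2}{3\tau^2}+\frac C{\sqrt n}.$$

*Proof.* For $\epsilon>0$, tile the line by closed intervals of length $2\epsilon$. On each of them, $|D_{f^\circ}|$ is at most $\alpha$ plus the variation of $D_{f^\circ}$ on that interval. These variations sum to at most 2, so

$$\int(|D_{f^\circ}|-\alpha)_+\le4\epsilon. \tag{4}$$

For $\epsilon=0$, (4) is immediate. The probability density $\varphi_\tau$ is bounded by $\tau/4$, so $\|D_{f^\circ}*\varphi_\tau\|_\infty\le\alpha+\tau\epsilon$. By (3), $f^\circ$ meets the empirical constraint.

The gap of the output equals $D_{\hat f}*\varphi_\tau$ on $[0,1)$ and vanishes elsewhere. Moreover $\|(D_{\hat f}-\hat D_{\hat f})*\varphi_\tau\|_\infty\le\tau W/4$. This proves the first bound.

The noise is centered with variance $\pi^2/(3\tau^2)$, and clipping cannot increase the loss. This proves the second bound. ∎

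*Proof of ①.* Apply Lemma A.6 with $\tau=\delta/(2\epsilon)$. The sample size ensures $3/\sqrt n\le\delta/4$ and $W\le2\epsilon$, so the disparity is at most $\delta$. Since $4\pi^2/3<13.2$ and $n\ge C\epsilon^{-4}$, the excess risk is at most $14\epsilon^2/\delta^2$. It is also at most 1. ∎

*Proof of ②.* We now make the end clusters heavy, so that removing a small gap requires moving a constant fraction of the population. Put $\mu=\max\{\delta,\epsilon\}$, and take

$$\ell=\Big\lfloor\frac1{5\mu}\Big\rfloor-1,\qquad \rho=1,\qquad q=\frac14,\qquad b=\beta=\frac1{2(\ell+1)}.$$

Then $\ell\ge1$, $(\ell+1)\epsilon\le1/5$ and $\beta\ge5\delta/2$. Also $\ell\ge(\ell+2)/3\ge1/(15\mu)$.

Apply Lemma A.2 with $h=g$. Let $G_0$ and $G_{\ell+1}$ be the CDFs of $g$ in the end clusters. They are the same for both groups, so

$$D_g=\beta\Big(G_0-G_{\ell+1}+\sum_jH_j\Big).$$

Let $r=3\ell\epsilon/4$. The interval $[t_0+r,\,t_{\ell+1}-r]$ has length $2\epsilon+\ell\epsilon/2-(\ell+1)\kappa/2\ge2\epsilon$. Fix $t$ in it. A score above $t$ in cluster 0, or at most $t$ in cluster $\ell+1$, differs from $f^*$ by at least $r-\kappa/2\ge\ell\epsilon/2$. Each end cluster has mass at least $1/4$ in both groups. Therefore

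$$1-G_0(t)+G_{\ell+1}(t)\le\frac{16\,\mathcal E(g)}{(\ell\epsilon)^2}.$$

With probability at least $1/2$ we thus have

$$\mathrm{MCDP}(g;\epsilon)\ge\beta\Big(1-\frac{16\,\mathcal E(g)}{(\ell\epsilon)^2}-\ell\zeta\Big).$$

If $k\ge64^2\ell^3$ and $n\le k/(48\ell)^2$, then $\ell\zeta\le1/4$. Since $\ell\le1/(5\delta)$, both conditions follow from $d\ge C\delta^{-3}$ and $n\le c\delta^2d$.

Finally, $\psi=\epsilon^2/\mu^2$, so $\mathcal E(g)\le\psi/14400$ implies $\mathcal E(g)\le(\ell\epsilon)^2/64$. In that case $\mathrm{MCDP}(g;\epsilon)\ge\beta/2>\delta$. ∎

### A.6 Proof of Proposition 4.1

① Apply Lemma A.6 with $\epsilon=0$ and $\tau=3/\sqrt\gamma$.

② Obtain $\hat f$ from step 1 of Algorithm 1. Write $F_s$ and $\hat F_s$ for its population and training CDFs. Let $Q_s$ be the quantile function of $\hat F_s$, extended by constants beyond $(0,1]$. A further $n$ examples per group give empirical CDFs $\tilde F_s$. With probability at least $0.95$, both are within $u=3/(2\sqrt n)$ of $F_s$.

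For an individual in group $s$ with $v=\hat f(x)$, draw $V$ uniformly from $[0,1]$ and put

$$T=(1-V)F_s(v-)+VF_s(v).$$

Define $\tilde T$ in the same way from $\tilde F_s$, and output $g=Q_s(\tilde T)$. The variable $T$ is uniform, $v=F_s^{-1}(T)$ almost surely, and $|T-\tilde T|\le u$.

The CDF of $g$ in group $s$ is therefore within $u$ of $\hat F_s$. By (1), $\mathrm{MCDP}(g;\epsilon)\le\alpha+6/\sqrt n$. Moreover,

$$\mathbb E_s|g-\hat f|\le\mathbb E\big[Q_s(T+u)-Q_s(T-u)\big]+\|\hat F_s-F_s\|_1\le2u+W.$$

Hence $R(g)\le\mathrm{OPT}+C/\sqrt n$.

③ Take $f^\circ$ in the restricted benchmark, and let $\tau=\max\{4L/\delta,3/\sqrt\gamma\}$. Since $\mathbb E|\xi|\le2/\tau$, smoothing changes $D_{f^\circ}$ by at most $\delta/2$. Run Algorithm 2 with its constraint replaced by

$$M_\epsilon(\hat D_f*\varphi_\tau)\le\alpha+\delta/2+3/\sqrt n.$$

By (1) and (3), $f^\circ$ meets this constraint. As in Lemma A.6, the output has

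$$\mathrm{MCDP}(g;\epsilon)\le\alpha+\delta/2+3/\sqrt n+\tau W/4,$$

and excess risk at most $\gamma/2+C/\sqrt n$. This gives the upper bound.

For the lower bound, repeat the proof of Theorem 3.1② with $k=\min\{d-1,\lfloor L^2/36\rfloor\}$. Here $m=1$ and $\Gamma=\epsilon$, and the hypotheses give $k\ge1024/\eta^2$. Also $1/\kappa=\max\{6/\epsilon,6\sqrt k,3\}\le L$. By Lemma A.1, $f^*$ belongs to the restricted benchmark, so more than $\eta^2k/576$ samples are needed. ∎
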